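# Robust estimation of the conditional stable tail dependence function: limit laws for every bandwidth ratio and under gross outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**
Goegebeur, Guillou and Qin (2023) proved finite-dimensional asymptotic normality for a local minimum density power divergence estimator of the bivariate conditional stable tail dependence function. They need its bandwidth $h$ to be much smaller than the bandwidth $c$ used for the margins. Under tail dependence and conditions on the bias, we show that the same estimator converges as a process, and we find its limit for each value of $\lambda=\lim h/c\in[0,\infty]$. For $\lambda>0$ we assume a standard bound on the second derivative of the dependence function. With threshold parameter $k$ and $d$ covariates, the sampling error of the margins only imposes $h^d=o(kc^{2d})$, where $o$ cannot be replaced by $O$. For radially non-increasing kernels and the usual tuning parameters, every $\lambda>0$ gives a smaller variance than known margins. For smooth, strictly convex dependence functions, we also construct an estimator whose limit is unchanged by gross outliers, provided their proportion is bounded by a known null sequence.

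**Keywords** Empirical processes · Estimated margins · Local estimation · Robustness · Stable tail dependence function

## 1 Introduction

The stable tail dependence function of Huang (1992) describes how the components of a random vector become large together. When covariates are present, it is usually estimated in two steps. The conditional margins are estimated with a bandwidth $c=c_n$, and the dependence between the standardized responses is then estimated with a bandwidth $h=h_n$. We study how the first step, and outliers, affect the limit law of the second.

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i=1,\dots,n$, be independent copies of $(Y^{(1)},Y^{(2)},X)$. The covariate $X\in\mathbb R^d$ has density $f_X$, and the conditional distribution functions $F_j(\cdot|x)$ of the responses are continuous. Put
$$\overline C(u|x):=\mathbb P\big(1-F_j(Y^{(j)}|X)\le u_j,\ j=1,2\,\big|\,X=x\big).$$
At an interior point $x_0$ of the support of $X$, the function to be estimated is
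$$L(y|x_0)=y_1+y_2-R(y),\qquad R(y):=\lim_{r\downarrow0}r^{-1}\overline C(ry|x_0).$$
The function $R$ is concave and homogeneous of order one. For an intermediate sequence $k$ we write
$$p:=k/n,\qquad N:=kh^d,\qquad m:=kc^d,\qquad f_0:=f_X(x_0).$$
Up to constants, $N$ and $m$ count the extreme observations in the two windows. We denote by $\|\cdot\|$ a norm on $\mathbb R^d$, by $|\cdot|$ the maximum norm on $\mathbb R^2$, and by $\rightsquigarrow$ weak convergence. Inequalities between vectors, and sums of a vector and a scalar, are componentwise.

Goegebeur, Guillou and Qin (2023), hereafter GGQ, estimate $L(y|x_0)$ by the minimum density power divergence (MDPD) method of Basu et al. (1998). This extends the estimator of Escobar-Bach et al. (2017) to regression. Their main result, Theorem 2, states that at finitely many points $y$ the estimator has the same centered normal limit as with known margins. It requires
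$$\frac{(h/c)^d\,|\log c|^q}{p}\to0\qquad\text{and}\qquad\frac{\sqrt N\,c^\eta}{p}\to0,\tag{1}$$
for some $q>1$ and some $\eta$ below the Hölder exponent of the margins. The first condition makes the marginal error uniformly negligible. It excludes even the choice $h=c$.

For the same estimator, we replace that condition by $\sqrt N/m\to0$, allow a non-vanishing bias, and prove convergence as a process (Theorem 1). The limit depends on $\lambda=\lim h/c$. The case $\lambda=0$ needs no smoothness of $L$ and contains the theorem of GGQ. The case $\lambda>0$ needs a bound on the second derivative of $L$. For radially non-increasing kernels and the tuning parameters used by GGQ, it has a strictly smaller variance (Proposition 1). The theorem can fail if $\sqrt N/m$ is only bounded (Proposition 2).

The theorems of GGQ concern uncontaminated samples. We show that a number of gross outliers of order $\sqrt N$ already shifts their limit. For smooth, strictly convex dependence functions, we then give an estimator whose limit is unaffected by a proportion $\varepsilon_n$ of gross outliers, where the known bound $\varepsilon_n$ may tend to zero arbitrarily slowly (Theorem 2). The outliers may thus far outnumber the extreme observations used.

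The closest earlier work is as follows. Gardes and Girard (2015) and Escobar-Bach et al. (2018, 2020) study non-robust kernel estimators, the latter two as processes. To our knowledge, the effect of the bandwidth ratio has not been described for those estimators either. Without covariates, the contribution of the margins is known; see Einmahl et al. (2012) and the finite-sample linearizations of Bücher et al. (2026). Genest and Segers (2010) and Bücher (2014) showed that this contribution can reduce the variance. For a conditional copula that does not depend on its scalar covariate, Portier and Segers (2018) showed that marginal errors larger than the final error can average out. Our condition $\sqrt N/m\to0$ is a tail analogue of their $o(n^{-1/4})$ condition. Their proof places the estimated margins in a Donsker class. Ours uses sample splitting and the independence of distant windows, and applies for every $d$.

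Section 2 defines the estimator and the limit processes. Section 3 contains the main result, and Sect. 4 treats outliers. Open questions are listed in Sect. 5. The proofs are in the Appendix.

## 2 The estimator of $L(y|x_0)$ and the limit processes

Let $K$ be a kernel, and define
$$\omega_i:=\frac{K((x_0-X_i)/h)}{p\sum_lK((x_0-X_l)/h)},\qquad \pi_{il}:=\frac{K((X_i-X_l)/c)}{p\sum_rK((X_i-X_r)/c)},\qquad \widehat V_{ij}:=\sum_l\pi_{il}\mathbb 1\{Y_l^{(j)}>Y_i^{(j)}\}.$$
Thus $p\widehat V_{ij}$ is the kernel estimate of $1-F_j(Y_i^{(j)}|X_i)$. For $y\in(0,\infty)^2$, let
$$\check Z_i:=\min\Big\{\frac1{p\widehat V_{i1}},\frac{y_2}{y_1p\widehat V_{i2}}\Big\},\qquad \widehat U:=\inf\Big\{u>0:\sum_i\omega_i\mathbb 1\{\check Z_i>u\}\le1\Big\}.$$
Fix $\alpha,\beta>0$. The extended Pareto density of Beirlant et al. (2009) and the associated loss are
$$\varphi(z;\delta):=\frac{1+\delta(1-(1-\beta)z^{-\beta})}{z^2[1+\delta(1-z^{-\beta})]^2},\qquad \ell(\delta,s):=\int_1^\infty\varphi^{1+\alpha}(z;\delta)\,dz-\Big(1+\frac1\alpha\Big)\varphi^\alpha(1/s;\delta),$$
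for $z\in[1,\infty]$ and $s\in[0,1]$. Let $\Theta\subset(\max(-1,-1/\beta),\infty)$ be a compact interval with $0$ in its interior. Let $\check\delta$ minimize $\sum_i\omega_i\ell(\delta,\widehat U/\check Z_i)\mathbb 1\{\check Z_i>\widehat U\}$ over $\Theta$. The estimator of GGQ is
$$\check L_k(y|x_0):=y_1+y_2-\frac{y_1\,p\,\widehat U}{1+\check\delta}.$$
GGQ work with a consistent root of the estimating equation. By the proof of Lemma 4, such a root equals $\check\delta$ with probability tending to one.

To describe the limit, put $g(s):=s^{2\alpha}\{(1+\beta)s^\beta-1\}$ and
$$\bar g:=\int_0^1g(s)\,ds,\qquad J:=\int_0^1g(s)\{(1+\beta)s^\beta-1\}\,ds,\qquad \psi(s):=1-\frac{g(s)-\bar g}J,\quad s\in[0,1].$$
We set $\psi=0$ on $(1,\infty]$. Direct integration gives
$$\int_0^1\psi(s)\,ds=1,\qquad\int_0^1\psi(s)s^\beta ds=0,\qquad\psi(0)>1.\tag{2}$$
For a bounded measurable function $e$, let $\mathcal I(e):=\psi(1)e(1)-\int_0^1e(s)\psi'(s)\,ds$.

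Let $\Lambda$ be the exponent measure on $(0,\infty]^2\setminus\{(\infty,\infty)\}$, so that $\Lambda\{s\le v\}=R(v)$ and $\Lambda\{s_j\le u\}=u$. Let $W$ be the centered Gaussian process on $L^2(du\otimes\Lambda)$, $u\in\mathbb R^d$, with covariance $\langle\cdot,\cdot\rangle/f_0$. Define
$$\overline K_\lambda(u):=\int K(u-t/\lambda)K(t)\,dt\quad(0<\lambda<\infty),\qquad\overline K_0:=0,\qquad\overline K_\infty:=K,$$
$$\mathbb G_\lambda(v):=W\big(K\otimes\mathbb 1\{s\le v\}\big)-\sum_{j=1}^2\dot R_j(v)\,W\big(\overline K_\lambda\otimes\mathbb 1\{s_j\le v_j\}\big).$$
Here the $\dot R_j\in[0,1]$ are the partial derivatives of $R$, set to zero on the axes. The sum is absent when $\lambda=0$.

## 3 Estimation of $L(y|x_0)$ in case of an arbitrary bandwidth ratio

Our first assumption is in force throughout.

**Assumption $(\mathcal A)$** The density $f_X$ is continuous and positive at $x_0$, and $K$ is a bounded density supported in the unit ball. For each $v\in[0,\infty)^2$, $r^{-1}\overline C(rv|x)\to R(v)$ as $(r,x)\to(0,x_0)$. Moreover $R(1,1)>0$.

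The next one concerns the bias $B_n(v|x):=\sqrt N\{p^{-1}\overline C(pv|x)-R(v)\}$. Let $\Gamma\subset[0,\infty)^2$ be a closed union of rays from the origin.

**Assumption $(\mathcal B_\Gamma)$** There is a continuous function $B$ on $\Gamma$ such that $B_n(v|x)\to B(v)$, uniformly for $\|x-x_0\|\le h$ and $v$ in bounded subsets of $\Gamma$. We write $(\mathcal B)$ when $\Gamma=[0,\infty)^2$.

For $\lambda>0$ we use a smoothness condition from Segers (2012); see also Lemma 3.7 of Bücher et al. (2026). It holds for the logistic and Cauchy models considered by GGQ.

**Assumption $(\mathcal S)$** The function $A(t):=L((1-t,t)|x_0)$ is twice continuously differentiable on $(0,1)$, and $t(1-t)A''(t)$ is bounded.

The last assumption is needed only for uniformity up to the axes.

**Assumption $(\mathcal E)$** We have $\sqrt Np\to0$ and, for each $T>0$,
$$\lim_{a\to\infty}\limsup_{n\to\infty}\ \sup\big\{|B_n(v|x)|/|v|:\ \|x-x_0\|\le h,\ v_1\wedge v_2\le T,\ |v|\ge a\big\}=0.$$

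For example, suppose that for some $\tau\in(0,1]$ and $\gamma>0$,
$$|\overline C(u|x)-R(u)|\le M\big\{(u_1\wedge u_2)|u|^\tau+|u|\,\|x-x_0\|^\gamma\big\},\qquad u\in[0,1]^2.\tag{3}$$
If $\sqrt N(p^\tau+h^\gamma)\to0$, then $(\mathcal B)$ holds with $B=0$, and so does $(\mathcal E)$. Indeed, (3) applies for $|v|\le1/p$, and $|B_n(v|x)|\le\sqrt N(v_1\wedge v_2)$ for all $v$.

The variation of the margins is measured by
$$b_n:=\max_{j=1,2}\ \sup\Big\{\frac{|F_j(z|x)-F_j(z|x')|}{p+1-F_j(z|x)}:\ z\in\mathbb R,\ \|x-x_0\|\le h,\ \|x'-x\|\le c\Big\}.$$
If the margins are uniformly $\eta$-Hölder in $x$, as in GGQ, then $b_n=O(c^\eta/p)$. We can now state the main result.

**Theorem 1** *Assume $(\mathcal A)$. Let $h,c,p\to0$, $N\to\infty$, $h/c\to\lambda\in[0,\infty]$ and*
$$\sqrt N\,b_n\to0,\qquad\sqrt N/m\to0.\tag{4}$$
*If $\lambda=0$, assume $(\mathcal B_\Gamma)$. If $\lambda>0$, assume $(\mathcal B)$ and $(\mathcal S)$, and take $\Gamma=[0,\infty)^2$. Then, for every compact $\mathcal Y\subset\Gamma\cap(0,\infty)^2$,*
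$$\sqrt{kh^d}\,\big\{\check L_k(\cdot|x_0)-L(\cdot|x_0)\big\}\rightsquigarrow\mathbb L_\lambda\quad\text{in }\ell^\infty(\mathcal Y),$$
*where*
$$\mathbb L_\lambda(y):=-R(y)\,\mathcal I\Big(z\mapsto(\mathbb G_\lambda+B)\big(zy/R(y)\big)\Big).$$
*If moreover $(\mathcal B)$ and $(\mathcal E)$ hold, the convergence takes place in $\ell^\infty((0,1]^2)$.*

The second condition in (4) is automatic when $\lambda<\infty$.

To compare with GGQ, we recall what their hypotheses provide. Their model is $\overline C(u|x)=R(u|x)\{1+\delta(u|x)\}$, where $R(u|x)$ is continuous, homogeneous of order one in $u$, and positive at $x_0$. For each $v>0$, $|\delta(rv|x)|=O(|\delta((r,r)|x)|)$ as $r\downarrow0$, uniformly near $x_0$. On the diagonal and on the finitely many rays of interest, $r\mapsto|\delta(ry|x_0)|$ is regularly varying at zero with index $\beta(x_0)>0$. On these rays, their Karamata representation and Hölder conditions give, uniformly for small $r$,
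$$\delta(ry|x)=\delta(ry|x_0)\,(1+o(1))\,r^{O(\|x-x_0\|^{\eta'})},\qquad x\to x_0,\tag{5}$$
where $h^{\eta'}\log p\to0$. At each point $y$ of interest, they also have $\sqrt N\sup_{\|x-x_0\|\le h}|R(y|x)-R(y)|\to0$ and $\sqrt N\delta(py|x_0)\to0$.

**Corollary 1** *Theorem 2 of GGQ remains true if the first condition in (1) is replaced by $h/c\to0$. If $\beta=\beta(x_0)$, it also remains true when the sequences $\sqrt N\delta(py|x_0)$ have arbitrary finite limits.*

Allowing $\lambda=\infty$ improves the rate further. Take $d=1$, Lipschitz margins, $(\mathcal S)$, (3) with $\tau=\gamma=1$, and $|\delta(py|x_0)|\asymp p$. The conditions of GGQ give $h=o(pc)$, $c=o(pN^{-1/2})$ and $p=o(N^{-1/2})$. Hence $N=nph=o(n^{1/3})$. Theorem 1 allows every $N\to\infty$ with $\epsilon:=N^2/n\to0$: take
$$p=\epsilon^{1/3}N^{-1/2},\qquad h=\epsilon^{2/3}N^{-1/2},\qquad c=(hp/N)^{1/2}.$$
The attainable error thus goes from almost $n^{-1/6}$ to almost $n^{-1/4}$.

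The variance improves as well. Write $\sigma_\lambda^2(y):=\operatorname{Var}\mathbb L_\lambda(y)$, so that $\sigma_0^2(y)$ is the variance with known margins.

**Proposition 1** *Assume $(\mathcal A)$ and $(\mathcal S)$. Let $K$ be a non-increasing function of the Euclidean norm, and let $\lambda\in(0,\infty]$.*

*(a) For all $\alpha,\beta>0$, $\sigma^2_\lambda(y)<\sigma^2_0(y)$ when $y_2/y_1$ is large enough. Hence the limit process equals the one for known margins only if $h/c\to0$.*

*(b) If $2\alpha\le\beta$, or if $\beta=1$ and $\alpha\le1$, then for all $y\in(0,\infty)^2$,*
$$\frac{\sigma_\lambda^2(y)}{\sigma_0^2(y)}\le1-\frac{\|\overline K_\lambda\|_2^2}{\|K\|_2^2}\cdot\frac{y_1\dot R_1^2(y)+y_2\dot R_2^2(y)}{R(y)}<1.$$

Part (b) covers the kernel and all the values of $(\alpha,\beta)$ used by GGQ. For $L(y|x_0)=(y_1^3+y_2^3)^{1/3}$ and $\lambda=\infty$, the variance on the diagonal falls by at least 37%.

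The next result shows that the second condition in (4) is of the right order.

**Proposition 2** *For any $\alpha,\beta>0$ and any $K,f_X$ as in $(\mathcal A)$, there is a model satisfying $(\mathcal A)$, $(\mathcal S)$, $(\mathcal B)$ with $B=0$, and $b_n=0$, with the following property. If $h,c,p\to0$, $N\to\infty$ and $\sqrt N/m\to\kappa\in(0,\infty)$, then there are random variables $\zeta_n\rightsquigarrow\mathbb L_\infty(1,1)$ such that, with probability tending to one,*
$$\sqrt N\{\check L_k((1,1)|x_0)-L((1,1)|x_0)\}\ge\zeta_n+\kappa.$$

## 4 Estimation of $L(y|x_0)$ in case of gross outliers

Suppose now that further points, which may depend on the data, are added to the sample. Estimators are computed from the enlarged sample with the same $p$ and the same bandwidths.

**Proposition 3** *In Theorem 1, let $\lambda=0$ and $K(0)>0$, and assume $(\mathcal B)$. For a fixed $r>0$, add $\lfloor r\sqrt N\rfloor$ copies of a point with covariate $x_0$ whose responses exceed all the observed ones. Then the limit on compact sets becomes $\mathbb L_0(y)-r\psi(0)R(y)K(0)/f_0$.*

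Gross outliers translate the weighted ranks of the other observations. We shall recover this translation from the homogeneity of $R$, passing from coarse to fine scales. Fix a sequence $\varepsilon_n\to0$ with $p=o(\varepsilon_n)$. Let $\omega_i^*$ be the weights $\omega_i$ computed on the enlarged sample. Let $\overline F_j^\circ(z):=p\sum_{i\le n}\omega_i\mathbb 1\{Y_i^{(j)}>z\}$ be the local survival function of the clean sample.

**Assumption $(\mathcal O)$** With probability tending to one, $p\sum_{\text{added}}\omega_i^*\le\varepsilon_n$. For some $\tau_n\to0$, all but $o_{\mathbb P}(\sqrt N)$ of the added points are *gross*. This means that each of their two responses is either *high*, $\overline F_j^\circ(Y^{(j)})\le\tau_np$, or *low*, $\overline F_j^\circ(Y^{(j)})\ge30\varepsilon_n$.

For instance, a point is gross if each response is either above all the clean ones or below their local median. The $o_{\mathbb P}(\sqrt N)$ exceptional points are arbitrary.

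We use weighted ranks in a single window, as Veraverbeke et al. (2011) do for conditional copulas:
$$V_{ij}^*:=\sum_l\omega_l^*\mathbb 1\{Y_l^{(j)}>Y_i^{(j)}\},\qquad T^*(v):=\sum_i\omega_i^*\mathbb 1\{V_i^*<v\}.$$
With $\operatorname{osc}:=\sup-\inf$, the departure from homogeneity around $a\in\mathbb R^2$ at scale $\sigma$ is measured by
$$\Omega_\sigma(a):=\sigma^{-1}\operatorname*{osc}_{v\in[4,5]^2}\{2T^*(a+\sigma v)-T^*(a+2\sigma v)\}.$$
Let $\sigma_*$ be the least power of two not below $\varepsilon_n/p$, and start from $\widehat a=0$. For $\sigma=\sigma_*,\sigma_*/2,\dots,1$ in turn, replace $\widehat a$ by a minimizer of $\Omega_\sigma$ over $\{a:|a-\widehat a|\le\sigma\}$. Minimizers exist because $T^*$ takes finitely many values. Finally, set
$$\widetilde L(y|x_0):=y_1+y_2-\sum_{r=1}^3\nu_rT^*(\widehat a+ry),$$
where the $\nu_r$ solve $\sum\nu_r=0$, $\sum r\nu_r=1$ and $\sum r^{1+\beta}\nu_r=0$.

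Combining several scales to remove a homogeneous bias is an idea of Fougères et al. (2015). In the univariate case, an unknown number of corrupted or missing top observations was considered by Bhattacharya et al. (2019) and Zou et al. (2020).

**Theorem 2** *Assume $(\mathcal A)$, $(\mathcal B)$, $(\mathcal S)$ and $(\mathcal O)$, and let $A$ be strictly convex. Let $h,p\to0$, $N\to\infty$ and $\sqrt Nb_n\to0$, where $b_n$ is computed with $c=2h$. Then, for every compact $\mathcal Y\subset(0,\infty)^2$,*
$$\sqrt{kh^d}\,\{\widetilde L(\cdot|x_0)-L(\cdot|x_0)\}\rightsquigarrow-\sum_{r=1}^3\nu_r(\mathbb G_\infty+B)(r\,\cdot)\quad\text{in }\ell^\infty(\mathcal Y).$$
*The limit does not depend on the added points. It is centered if $B$ is homogeneous of order $1+\beta$.*

No estimator is consistent in all these models under a fixed proportion $\varepsilon$ of gross outliers. To see this, take response laws $P_0$ on $[0,1]^2$ and $P_1$ on $[1,2]^2$, independent of $X$, with different functions $R$. The mixture $(1-\varepsilon)P_0+\varepsilon P_1$ has the function $R$ of $P_1$. A clean sample from this mixture is also a sample from $P_0$ with gross outliers added.

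## 5 Concluding remarks

For smooth dependence functions, the error in the margins need not be made negligible, and the estimator can be better when it is not. Our results are asymptotic, bivariate and pointwise in $x_0$. Several questions remain open.

- *Non-smooth dependence.* Theorem 1 covers max-linear models only when $\lambda=0$.
- *Other contamination.* Assumption $(\mathcal O)$ allows only $o(\sqrt N)$ added points with a response in the band of tail levels used by $\widetilde L$. It does not cover the fixed Fréchet contamination simulated by GGQ.
- *Finite samples.* We have not studied data-driven choices of $(k,h,c)$, nor the numerical performance of $\widetilde L$.

## Appendix

The estimator $\check L_k$ is a functional of
$$T_n(v):=\sum_i\omega_i\mathbb 1\{\widehat V_i<v\}.$$
We first give auxiliary results, then prove the weak convergence of $T_n$, and finally deduce the results of Sects. 3 and 4.

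Put $I:=\{i:\|X_i-x_0\|\le h\}$, $\mu:=m\wedge N$, $\bar\omega_l:=\sum_{i\in I\setminus\{l\}}p\,\omega_i\pi_{il}$, and
$$V_{ij}:=\frac{1-F_j(Y_i^{(j)}|X_i)}p,\qquad R_i(v):=\frac{\overline C(pv|X_i)}p,\qquad\chi_i(v):=\mathbb 1\{V_i\le v\}-pR_i(v).$$
Given the covariates, the $V_i$ are independent and have uniform margins on $[0,1/p]$. In particular, $R_i$ is non-decreasing and 1-Lipschitz in each coordinate.

Constants $C$ and $C_q$ may change from line to line. For independent centered variables $Z_i$ and $q\ge2$, we use Bernstein's inequality, its consequence
$$\Big\|\sum Z_i\Big\|_q\le C_q\Big\{\Big(\sum\operatorname{Var}Z_i\Big)^{1/2}+\max\|Z_i\|_\infty\Big\},\tag{6}$$
and the Marcinkiewicz–Zygmund bound
$$\Big\|\sum Z_i\Big\|_q^2\le C_q\sum\|Z_i\|_q^2.\tag{7}$$

### Auxiliary results

**Lemma 1** *Assume $(\mathcal A)$, $h,c,p\to0$, $N\to\infty$, $h/c\to\lambda$ and $N=O(m^2)$. Then (a) and (b) hold with probability tending to one, and (c) holds in probability.*

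*(a) $\omega_l,\bar\omega_l\le C/N$ and $\pi_{il}\le C/m$ for all $i\in I$ and all $l$.*

*(b) The set $I$ splits into at most $CN/\mu$ cells of at most $C\mu/p$ indices each. The cells form at most $C$ classes. Within a class, the sets $\{l:\|X_l-X_i\|\le c\text{ for some }i\text{ in the cell}\}$ are disjoint.*

*(c) $Np\sum\omega_i^2\to\|K\|_2^2/f_0$, and $mp\sum_{l\ne i}\pi_{il}^2\to\|K\|_2^2/f_0$ uniformly in $i\in I$. If $\lambda>0$, then also*
$$Np\sum\omega_l\bar\omega_l\to\langle K,\overline K_\lambda\rangle/f_0,\qquad Np\sum\bar\omega_l^2\to\|\overline K_\lambda\|_2^2/f_0.$$

*Proof* Let $u_l:=(x_0-X_l)/h$. By Chebyshev's inequality, $\sum K(u_l)/(nh^d)\to f_0$. Given $X_l$ with $\|X_l-x_0\|\le h+c$, consider the sums over $i\ne l$ of
$$K((X_l-X_i)/c),\qquad K^2((X_l-X_i)/c),\qquad K(u_i)K((X_i-X_l)/c).$$
After division by $nc^d$, their means are $f_0$, $f_0\|K\|_2^2$ and $f_0\overline K_{h/c}(u_l)$, up to a uniform $o(1)$. By Bernstein's inequality, a deviation larger than $\epsilon$ has probability at most $2\exp(-nc^d/C_\epsilon)$. The expected number of such indices $l$ is $O(n(h+c)^d)=O((nc^d)^2)$, so the three approximations hold uniformly in $l$.

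This gives (a), the statement on $\pi_{il}^2$, and $N\bar\omega_l=\overline K_{h/c}(u_l)/f_0+o_{\mathbb P}(1)$. For all other $l$ we have $\bar\omega_l=0$. If $\lambda>0$, the functions $\overline K_{h/c}$ are uniformly bounded, have a common bounded support, and converge to $\overline K_\lambda$ in $L^2$ by continuity of translations. Chebyshev's inequality now gives the rest of (c).

For (b), use a lattice of cubes of side $c\wedge h$, and form the classes by residues modulo a large fixed integer. At most $CN/\mu\le C\mu$ cubes meet the window. Each has a binomial count with mean $O(\mu/p)$, so Bernstein's inequality and a union bound apply. $\square$

From now on we condition on the covariates. By passing to almost surely convergent subsequences, we may treat them as fixed and as satisfying (a)–(c). The limits obtained do not depend on them.

Lemmas 2 and 3 are non-asymptotic. They use only (a), (b), the identities $p\sum_i\omega_i=p\sum_l\pi_{il}=1$, and the conditions that $p\le1/4$, $N\le Cm^2$ and $N$ is large. An event is called *negligible* if its probability is at most $C_qN^{-q}$ for every $q$.

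For $v\in(0,1]^2$ and $i\in I$, define
$$S_{ij}(u):=\sum_{l\ne i}\pi_{il}\mathbb 1\{V_{lj}\le u\},\qquad\xi_{ij}:=S_{ij}-\mathbb ES_{ij},$$
$$Q_{ij}^\circ:=\inf\{u:S_{ij}(u)\ge v_j\},\qquad Q_{ij}:=Q_{ij}^\circ\wedge2.$$
These quantities are independent of $V_i$. Part (ii) of the next lemma is a weighted form of the representation of Bahadur (1966).

**Lemma 2** *With the indices $i,j$ dropped, the following hold.*

*(i) $\mathbb P(|Q^\circ-v|>x)\le C\exp\{-mx^2/(C(v+x))\}$ for $x>0$. Hence $\|Q-v\|_q\le\|Q^\circ-v\|_q\le C_q(\sqrt{v/m}+1/m)$.*

*(ii) Outside a negligible event, $|Q^\circ-v|\le m^{-2/5}$ and $|Q-v+\xi(v)|\le m^{-2/3}$.*

*(iii) $|Q-v|\le\xi^*+C/m$, where $\xi^*:=\sup_{u\le2}|\xi(u)|$ satisfies $\|\xi^*\|_2\le Cm^{-1/2}$.*

*(iv) $|\mathbb EQ-v|\le C/m$.*

*Proof* On $[0,1/p]$ we have $\mathbb ES(u)=\vartheta u$, with $\vartheta=1-p\pi_{ii}=1-O(1/m)$. Also $Q^\circ\le1/p$. An increment of $\xi$ over an interval of length $a$ has variance at most $Ca/m$, and its summands are bounded by $C/m$.

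(i) If $Q^\circ<v-x$, then $\xi(v-x)\ge x$. If $Q^\circ>v+x$ and $x\ge C/m$, then $\xi(v+x)\le-x/2$. Apply Bernstein's inequality. For $x<C/m$ the bound is trivial.

(ii) The first claim follows from (i). Almost surely the $V_{lj}$ have no ties, so
$$0\le S(Q)-v\le C/m\quad\text{on }\{Q^\circ\le2\}.\tag{8}$$
On this event, $Q-v+\xi(v)=\xi(v)-\xi(Q)+O(1/m)$. Apply Bernstein's inequality on a grid of mesh $1/m$, and use the monotonicity of $S$ between grid points. The supremum of $|\xi(u)-\xi(v)|$ over $|u-v|\le m^{-2/5}$ then exceeds $m^{-2/3}/2$ with probability at most $Cm\exp(-m^{1/15}/C)$.

(iii) The first bound follows from (8) if $Q^\circ\le2$, and from $S(2)<v$ otherwise. The process $\xi(u)/(1-pu)$, $0\le u\le2$, is a martingale, so Doob's inequality gives the second bound.

(iv) By optional stopping at $Q$,
$$\mathbb E\xi(Q)=\mathbb E\Big[\xi(Q)\frac{p(v-Q)}{1-pQ}\Big].$$
This is $O(1/m)$ by (i), (iii) and the Cauchy–Schwarz inequality. By (8) and (i), $\mathbb E[S(Q)]=v+O(1/m)$. Since $\vartheta Q=S(Q)-\xi(Q)$, the claim follows. $\square$

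The next lemma is the central step.

**Lemma 3** *Let $v\in(0,1]^2$, and let $b>0$ satisfy $b_n\le b\le1/4$.*

*(i) Outside a negligible event,*
$$\Big|T_n(v)-\sum_i\omega_i\chi_i(v)-\sum_ip\,\omega_iR_i(Q_i)\Big|\le8b+Z,\qquad\|Z\|_q\le C_qN^{-1/2}(N^{-1/40}+b^{1/2}).$$

*(ii) Under $(\mathcal S)$,*
$$\sum_ip\,\omega_iR(Q_i)=R(v)-\sum_{j}\dot R_j(v)\sum_l\bar\omega_l\big(\mathbb 1\{V_{lj}\le v_j\}-pv_j\big)+d_n(v)+Z'.$$
*Here $d_n(v):=\sum_ip\,\omega_i\mathbb E[R(Q_i)-R(v)]$ satisfies $|d_n(v)|\le C/m$, and $\|Z'\|_q\le C_qN^{-1/2-1/40}$.*

*Proof* *Step 1: removal of the margins.* Let $\pi_{il}>0$. By the definition of $b_n$,
$$Y_l^{(j)}>Y_i^{(j)}\ \Rightarrow\ V_{lj}\le V_{ij}+b(1+V_{ij}),\qquad Y_l^{(j)}\le Y_i^{(j)}\ \Rightarrow\ V_{lj}\ge V_{ij}-b(1+V_{ij}).$$
Consequently,
$$V_{ij}\le Q_{ij}-4b\ \Rightarrow\ \widehat V_{ij}<v_j\ \Rightarrow\ V_{ij}\le\frac{Q_{ij}^\circ+b}{1-b}.\tag{9}$$
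The last bound is at most $Q_{ij}+4b$ if $Q^\circ_{ij}\le2$, and at most $2Q_{ij}^\circ$ otherwise. By independence, the probability that $Q^\circ_{ij}>2$ and $V_{ij}\le2Q_{ij}^\circ$ for some $i\in I$ and some $j$ is at most
$$\sum_{i,j}2p\,\mathbb E\big[Q_{ij}^\circ\mathbb 1\{Q_{ij}^\circ>2\}\big].$$
The set $I$ has at most $CN/p$ elements, so this event is negligible by Lemma 2(i). Outside it, $T_n(v)$ lies between the two sums $\sum_i\omega_i\mathbb 1\{V_i\le Q_i+a\}$, $a=\pm4b$.

We have $|R_i(Q_i+a)-R_i(Q_i)|\le8b$. By (6), $\sum\omega_i\{\chi_i(v+a)-\chi_i(v)\}$ has $L^q$ norm at most $C_q(\sqrt{b/N}+1/N)$. It remains to bound $\sum\omega_iD_i$, where
$$D_i:=\chi_i(Q_i+a)-\chi_i(v+a).$$
Since $Q_i$ and $V_i$ are independent, $\mathbb ED_i=0$.

*Step 2: one cell.* We claim that for each cell $\mathcal C$,
$$\Big\|\sum_{i\in\mathcal C}N\omega_iD_i\Big\|_q\le C_q\mu^{9/20}.\tag{10}$$
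Put $\epsilon_1:=\mu^{-2/5}$ and $\epsilon_2:=\mu^{-11/20}$. Split $\mathcal C$ into $\lceil\mu^{1/5}\rceil$ groups of at most $C\mu^{4/5}/p$ indices. For $i$ in a group $G$, let $\widetilde Q_{ij}$ be the projection on $[v_j-\epsilon_1,v_j+\epsilon_1]$ of
$$v_j-\sum_{l\notin G}\pi_{il}\big(\mathbb 1\{V_{lj}\le v_j\}-pv_j\big).$$
The part of $\xi_{ij}(v_j)$ omitted here has variance at most $C\mu^{-6/5}$. By Bernstein's inequality and Lemma 2(ii), the event $E_i:=\{|Q_i-\widetilde Q_i|>\epsilon_2\}$ is negligible. It is also independent of $V_i$.

Let $\widetilde D_i^\pm:=\chi_i(\widetilde Q_i+a\pm\epsilon_2)-\chi_i(v+a)$. Outside $E_i$, monotonicity gives
$$\widetilde D_i^--4p\epsilon_2\le D_i\le\widetilde D_i^++4p\epsilon_2.$$
The terms $4p\epsilon_2$ contribute at most $C\mu\epsilon_2=C\mu^{9/20}$ to (10).

Given $(V_l)_{l\notin G}$, and for each sign, the variables $\widetilde D_i^\pm$, $i\in G$, are independent, centered and bounded. Their variances are at most $Cp\epsilon_1$. By (6), one group contributes at most $C_q(\mu^{4/5}\epsilon_1)^{1/2}=C_q\mu^{1/5}$. All the groups together contribute at most $C_q\mu^{2/5}$.

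Finally, $|D_i|$ and $|\widetilde D_i^\pm|$ are at most $\mathbb 1\{V_{i1}\le3\}+3p$. The events $E_i$ therefore contribute at most a multiple of
$$U:=\sum_{i\in\mathcal C}(\mathbb 1\{V_{i1}\le3\}+3p)\mathbb 1_{E_i}.$$
Here $\mathbb EU\le C\mu\max_i\mathbb P(E_i)$, and $\|U\|_{2q-1}\le C_q\mu$ by (6). Hence $\mathbb EU^q\le(\mathbb EU\cdot\mathbb EU^{2q-1})^{1/2}\le C_q$. This proves (10).

*Step 3: summation over the cells.* The cell sums are centered, and those of one class are independent. By (7) and (10),
$$\Big\|\sum_i\omega_iD_i\Big\|_q\le C_qN^{-1}(N/\mu)^{1/2}\mu^{9/20}=C_qN^{-1/2}\mu^{-1/20}.$$
Since $\mu\ge\sqrt N/C$, part (i) follows.

*Step 4: proof of (ii).* Assumption $(\mathcal S)$ and homogeneity give $|\ddot R_{jj}(v)|\le C/v_j$ and $\ddot R_{12}^2=\ddot R_{11}\ddot R_{22}$. It follows that, whenever $v+x\ge0$,
$$|R(v+x)-R(v)-\nabla R(v)\cdot x|\le C\sum_j\min(|x_j|,x_j^2/v_j).$$
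Indeed, a coordinate with $|x_j|>v_j/2$ can be set to zero at a cost of at most $2|x_j|$, and Taylor's formula applies to what remains. For $x=Q_i-v$, the right-hand side has $L^q$ norm at most $C_q/m$. This follows from Lemma 2(i), treating $v_j\le1/m$ and $v_j>1/m$ separately.

Put $\varrho_i:=R(Q_i)-R(v)+\sum_j\dot R_j(v)\xi_{ij}(v_j)$. Lemma 2(iv) gives $|\mathbb E\varrho_i|\le C/m$. Lemma 2(ii), together with the boundedness of all moments of $\varrho_i$, gives $\|\varrho_i\|_q\le C_qm^{-2/3}$. Summing over the cells as in Step 3,
$$\Big\|\sum_ip\,\omega_i(\varrho_i-\mathbb E\varrho_i)\Big\|_q\le C_q(N/\mu)^{1/2}(\mu/N)\,m^{-2/3}\le C_qN^{-1/2}\mu^{-1/6}.$$
Since $\sum_ip\,\omega_i\xi_{ij}(v_j)=\sum_l\bar\omega_l(\mathbb 1\{V_{lj}\le v_j\}-pv_j)$, this proves (ii). $\square$

The last auxiliary result is deterministic.

**Lemma 4** *Let $H$ be non-decreasing and left-continuous on $[0,\infty)$, with $H(0)=0$. Put $e(z):=H(z)-z$, $\|e\|:=\sup_{z\le2}|e(z)|$ and $\hat z:=\sup\{z:H(z)\le1\}$. Let $\hat\delta$ minimize $\Delta(\delta):=\int_{[0,\hat z)}\ell(\delta,z/\hat z)\,dH(z)$ over $\Theta$. If $\|e\|$ is below a constant depending only on $\alpha,\beta,\Theta$, then $|\hat z-1|\le\|e\|$ and*
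$$\frac1{\hat z(1+\hat\delta)}-1=\mathcal I\big(e(\hat z\,\cdot)\big)+\{1-H(\hat z)\}+O(\|e\|^2).$$
*Moreover $0\le1-H(\hat z)\le e(\hat z+)-e(\hat z)$.*

*Proof* The claims on $\hat z$ and $H(\hat z)$ follow from the definitions. We can write $\varphi^\alpha(1/s;\delta)=s^{2\alpha}\phi(\delta,s^\beta)$, with $\phi$ smooth on $\Theta\times[0,1]$. Thus $\ell$ and its first three derivatives in $\delta$ are absolutely continuous in $s$, with uniformly bounded variation. With $\tilde e:=e(\hat z\,\cdot)$,
$$\Delta(\delta)=\hat z\Delta_0(\delta)+\int_{[0,1)}\ell(\delta,s)\,d\tilde e(s),\qquad\Delta_0(\delta):=\int_0^1\ell(\delta,s)\,ds.$$
Integration by parts shows that $\Delta-\Delta_0$ and its first three derivatives are $O(\|e\|)$ on $\Theta$.

Up to an additive constant, $\Delta_0$ is the density power divergence between $\varphi(\cdot;0)$ and $\varphi(\cdot;\delta)$. It therefore has its unique minimum at $0$. The score at $\delta=0$ and $z=1/s$ is $(1+\beta)s^\beta-1$, so
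$$\partial_\delta\ell(0,s)=(1+\alpha)\{\bar g-g(s)\},\qquad\Delta_0''(0)=(1+\alpha)J>0.$$
For small $\|e\|$, $\hat\delta$ thus lies in a fixed neighborhood of $0$ on which $\Delta''$ is bounded below by a positive constant. It is the only root of $\Delta'$ there, and
$$\hat\delta=J^{-1}\int_{[0,1)}(g-\bar g)\,d\tilde e+O(\|e\|^2).$$
Finally, $1-\hat z=1-H(\hat z)+\tilde e(1)$ and $\int_{[0,1)}\psi\,d\tilde e=\mathcal I(\tilde e)$. $\square$

### Weak convergence of $T_n$

Put $\mathbb T_n:=\sqrt N(T_n-R)$ and $a_n:=N\wedge(8p)^{-1}$.

**Theorem 3** *Under the conditions of Theorem 1, $\mathbb T_n\rightsquigarrow\mathbb G_\lambda+B$ in $\ell^\infty(\Gamma\cap[0,T]^2)$ for every $T>0$, and the limit has continuous paths. If $(\mathcal B)$ and $(\mathcal E)$ hold, then for all $T,\epsilon>0$,*
$$\lim_{a\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup\big\{|\mathbb T_n(v)|/|v|:\ v_1\wedge v_2\le T,\ a\le|v|\le a_n\big\}>\epsilon\Big)=0.\tag{11}$$

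*Proof* *The linear terms.* Define
$$W_n(v):=\sqrt N\sum_i\omega_i\chi_i(v),\qquad\overline W_{nj}(u):=\sqrt N\sum_l\bar\omega_l(\mathbb 1\{V_{lj}\le u\}-pu).$$
Let $\mathbb G_n:=W_n$ if $\lambda=0$, and $\mathbb G_n(v):=W_n(v)-\sum_j\dot R_j(v)\overline W_{nj}(v_j)$ if $\lambda>0$.

The summands of $W_n$ and $\overline W_{nj}$ are independent and bounded by $CN^{-1/2}$. On any square or interval of side $\epsilon$, their expected squared oscillations sum to at most $C\epsilon$. These two properties imply asymptotic equicontinuity on bounded sets, by the bracketing central limit theorem (van der Vaart and Wellner 1996, Theorem 2.11.9). The covariances converge by $(\mathcal A)$ and Lemma 1(c), and Lindeberg's theorem applies. Hence $\mathbb G_n\rightsquigarrow\mathbb G_\lambda$ on $[0,T]^2$. The limit is continuous also on the axes, since $\dot R_j(v)\le\min\{1,R(v)/v_j\}$ and the limits of the $\overline W_{nj}$ vanish at $0$.

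Rectangles form a Vapnik–Chervonenkis class. Symmetrization and Dudley's entropy bound therefore give, for $\sigma\le1/p$,
$$\mathbb E\sup_{[0,\sigma]^2}|W_n|\le C\,\mathbb E\Big(N\sum_i\omega_i^2\mathbb 1\{V_{i1}\le\sigma\}\Big)^{1/2}\le C\sqrt\sigma.\tag{12}$$
The same bound holds for $\overline W_{nj}$, and so for $\mathbb G_n$.

*The expansion on a grid.* Replacing $k$ by $\sigma k$, with $1\le\sigma\le1/(4p)$, multiplies $p,N,m,\mu$ by $\sigma$ and does not increase $b_n$. It turns $T_n$ into $T_n(\sigma\,\cdot)/\sigma$, and it preserves the hypotheses of Lemmas 2 and 3 with the same constants.

Apply Lemma 3 in this way, with $b=b_n\vee N^{-1}$, for each $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le2a_n$ and each $v\in(0,\sigma]^2\cap\lceil N\rceil^{-1}\mathbb Z^2$. There are $O(N^4)$ such pairs $(\sigma,v)$. By Markov's inequality with $q$ large, uniformly over these pairs,
$$\mathbb T_n(v)=W_n(v)+\sqrt N\sum_ip\,\omega_i\{R_i(Q_i)-R(v)\}+\sigma\,o_{\mathbb P}(1).$$
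Here $Q_i$ is expressed on the original scale, so it is truncated at $2\sigma$.

Let $\lambda=0$. By Lemma 2(iii), the supremum over $v$ of $\sqrt N\sum_ip\,\omega_i|R_i(Q_i)-R_i(v)|/\sigma$ has mean at most $C\sqrt{N/(\sigma m)}$. The sum of these bounds over $\sigma$ tends to zero, because $N/m\to0$. Hence
$$\mathbb T_n(v)=\mathbb G_n(v)+\sum_ip\,\omega_iB_n(v|X_i)+\sigma\,o_{\mathbb P}(1).\tag{13}$$

Let $\lambda>0$. Lemma 3(ii) gives
$$\mathbb T_n(v)=\mathbb G_n(v)+\sqrt Nd_n(v)+\sum_ip\,\omega_iB_n(Q_i|X_i)+\sigma\,o_{\mathbb P}(1),\tag{14}$$
where $\sqrt N|d_n(v)|\le C\sqrt N/m\to0$. Consider the indices $i$ for which $|Q_{ij}-v_j|>(1+v_j)N^{-1/5}$ for some $j$. By Lemma 2(i) and Markov's inequality, their total weight $\sum p\,\omega_i$ is at most $1/N$ outside a negligible event. Since $|B_n(Q_i|X_i)|\le2\sigma\sqrt N$, they can be discarded from (14).

*Conclusion.* Fix $\sigma\ge T$, and enclose $v\in\Gamma\cap[0,T]^2$ between two neighboring grid points. At these points the bias sums in (13) and (14) equal $B(v)+o_{\mathbb P}(1)$, uniformly in $v$. For (13) we use here that $B_n(\cdot|x)$ is $C\sqrt N$-Lipschitz. On the axes all terms vanish. The first claim now follows from the monotonicity of $T_n$, the Lipschitz property of $R$ and the equicontinuity of $\mathbb G_n$.

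For (11), argue in the same way on each set $\sigma/2<|v|\le\sigma$. Assumption $(\mathcal E)$ controls the bias sums. By (12), the terms $\mathbb G_n$ contribute at most $C\sum_{\sigma\ge a}\sigma^{-1/2}$ in mean, the sum being over powers of two. $\square$

### Proof of Theorem 1

Put $w:=y/R(y)$ and $\check R(y):=y_1+y_2-\check L_k(y|x_0)$. We have
$$\check Z_i=\frac{R(y)}{py_1\max_j(\widehat V_{ij}/w_j)}.$$
Take $H(z)=T_n(zw)$ in Lemma 4. Then $\widehat U=R(y)/(py_1\hat z)$ and $\check\delta=\hat\delta$, so
$$\frac{\check R(y)}{R(y)}=\frac1{\hat z(1+\hat\delta)},\qquad e(z)=e_y(z):=N^{-1/2}\mathbb T_n(zw).$$
By Theorem 3, $\|e_y\|=O_{\mathbb P}(N^{-1/2})$ uniformly on $\mathcal Y$. By asymptotic equicontinuity, the jumps of $e_y$ and $\sup_{s\le1}|e_y(\hat zs)-e_y(s)|$ are uniformly $o_{\mathbb P}(N^{-1/2})$. Hence, uniformly on $\mathcal Y$,
$$\sqrt N\{\check R(y)-R(y)\}=R(y)\,\mathcal I\big(z\mapsto\mathbb T_n(zw)\big)+o_{\mathbb P}(1).$$
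The continuous mapping theorem gives the first claim.

Now assume $(\mathcal B)$ and $(\mathcal E)$. Both $\check R$ and $R$ are homogeneous, so we may take $|y|=1$. Then $|w|=1/R(y)$ and $w_1\wedge w_2\le1/R(1,1)$.

By (9) and Lemma 2(i), $\mathbb E\sum_i\omega_i\mathbb 1\{\widehat V_{ij}<\epsilon\}\le\epsilon+o(1)$ for $\epsilon\in(0,1]$. So, with probability at least $1-2\epsilon-o(1)$, we have $T_n(v)\le1$ whenever $v_1\wedge v_2\le\epsilon$. On this event, $\hat z\ge\epsilon R(1,1)$ for all $y$. Thus $\sup_y\check R(y)/R(y)=O_{\mathbb P}(1)$. Combined with Lemma 4, this gives, uniformly in $y$,
$$|\check R(y)-R(y)|\le O_{\mathbb P}(1)\,R(y)\,(\|e_y\|\wedge1).$$
If $R(y)\le2/a_n$, the right-hand side is $o_{\mathbb P}(N^{-1/2})$, because $\sqrt Np\to0$. Otherwise, with $T=2/R(1,1)$ and any $a\ge1$,
$$\sqrt NR(y)\|e_y\|\le(y_1\wedge y_2)\sup_{|v|\le a}|\mathbb T_n(v)|+2\sup_{v_1\wedge v_2\le T,\ a\le|v|\le a_n}\frac{|\mathbb T_n(v)|}{|v|}.$$
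By Theorem 3, it follows that for every $\epsilon>0$,
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{|y|=1,\ y_1\wedge y_2\le t}\sqrt N|\check R(y)-R(y)|>\epsilon\Big)=0.$$
Together with the first claim, this gives asymptotic tightness and hence convergence on $(0,1]^2$. $\square$

### Proof of Corollary 1

Relation (5) on the diagonal and regular variation show that $\delta(rv|x)\to0$ as $(r,x)\to(0,x_0)$. So $(\mathcal A)$ holds. The second condition in (1) gives $\sqrt Nb_n\to0$, and $h/c\to0$ gives $\sqrt N/m\to0$.

Let $\Gamma$ be the union of the rays of interest, and let $\sqrt N\delta(py|x_0)\to\kappa_y$. By (5) and Potter's bounds, $(\mathcal B_\Gamma)$ holds with $B(zy)=\kappa_yR(y)z^{1+\beta(x_0)}$. Since
$$\mathcal I(z^{1+\beta(x_0)})=(1+\beta(x_0))\int_0^1\psi(s)s^{\beta(x_0)}ds,$$
the limit is centered if $\kappa_y=0$. By (2), it is also centered if $\beta=\beta(x_0)$.

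Finally, $f_0\mathbb G_0(zy/R(y))$ is the process $W_{1-t}(z)$ of GGQ, with $t=y_1/(y_1+y_2)$, and
$$J^{-1}=\frac{(1+2\alpha)(1+2\alpha+\beta)(1+2\alpha+2\beta)}{\beta^2(1+\beta+4\alpha^2+2\alpha\beta)}.$$
Writing out $\mathcal I$ gives their expression for the limit. $\square$

### Proof of Proposition 1

Let $w:=y/R(y)$, $z_j:=s_j/w_j$ and $\dot R_j:=\dot R_j(y)$. In $L^2(\Lambda)$, define $\Psi:=\psi(z_1\vee z_2)$ and $\Phi:=\sum_j\dot R_j\psi(z_j)$. Since $\mathcal I(z\mapsto\mathbb 1\{u\le z\})=\psi(u)$,
$$\frac{f_0\,\sigma_\lambda^2(y)}{R(y)^2}=\|K\|_2^2\|\Psi\|^2-2\langle K,\overline K_\lambda\rangle\langle\Psi,\Phi\rangle+\|\overline K_\lambda\|_2^2\|\Phi\|^2.\tag{15}$$

For $\lambda<\infty$, the function $\phi:=K*\overline K_\lambda$ is a convolution of radially non-increasing functions, so it is largest at $0$. Therefore
$$0<\|\overline K_\lambda\|_2^2=\int\phi(t/\lambda)K(t)\,dt\le\phi(0)=\langle K,\overline K_\lambda\rangle.\tag{16}$$
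For $\lambda=\infty$, the norm and the inner product are equal.

Let $E_1:=\{z_2<z_1\le1\}$ and $E_2:=\{z_1<z_2\le1\}$. The set $\{1<z_1\le1+\epsilon,\ z_2\le1\}$ is contained in $(1+\epsilon)E_1\setminus E_1$. By homogeneity, $w_1\dot R_1\le\Lambda(E_1)$, and likewise $w_2\dot R_2\le\Lambda(E_2)$. Euler's identity $w_1\dot R_1+w_2\dot R_2=R(w)=1$ forces equality in both, and shows that $\{z_1=z_2\le1\}$ is a null set.

By homogeneity again, on $E_j$ the variable $z_j$ is uniformly distributed and independent of $z_1/z_2$. Put $\rho(a):=\int_0^1\psi(s)\psi(as)\,ds$. Then $c_j:=\int_{E_j}\psi(z_1)\psi(z_2)\,d\Lambda$ equals $w_j\dot R_j$ times an average of $\rho$ over $[0,1]$. With $\Sigma:=\sum_jw_j\dot R_j^2>0$, we obtain
$$\|\Psi\|^2=\rho(1),\qquad\langle\Psi,\Phi\rangle=\rho(1)\Sigma+\dot R_1c_2+\dot R_2c_1,\qquad\|\Phi\|^2=\rho(1)\Sigma+2\dot R_1\dot R_2(c_1+c_2).$$

(a) The function $a\mapsto R(1,a)$ is concave, non-decreasing and bounded. So $w_2\dot R_2\to0$ as $y_2/y_1\to\infty$. Hence $\dot R_2\to0$, $c_2\to0$ and $\Sigma\to r:=\lim_{a\to\infty}R(1,a)>0$. Both $\langle\Psi,\Phi\rangle$ and $\|\Phi\|^2$ then tend to $r\rho(1)$, and (15) and (16) give the claim.

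(b) Suppose that $\rho\ge0$. Then $\langle\Psi,\Phi\rangle\ge0$ and
$$2\langle\Psi,\Phi\rangle-\|\Phi\|^2=\rho(1)\Sigma+2\dot R_1(1-\dot R_2)c_2+2\dot R_2(1-\dot R_1)c_1\ge\rho(1)\Sigma.$$
With (15) and (16), this is the stated bound.

It remains to check that $\rho\ge0$. The function $\psi$ first increases and then decreases on $[0,1]$. By (2), it changes sign exactly once, at some point $s_0$. Hence
$$M_r:=\int_0^1\psi(s)s^rds=\int_0^1\psi(s)s^\beta\big(s^{r-\beta}-s_0^{r-\beta}\big)\,ds$$
has the sign of $\beta-r$. Writing $t=2\alpha$, we get
$$\rho(a)=\psi(0)+J^{-1}\{a^tM_t-(1+\beta)a^{t+\beta}M_{t+\beta}\}\ge\psi(0)+J^{-1}\min(0,M_t).$$
This is positive if $t\le\beta$. If $\beta=1$ and $1\le t\le2$, put $P:=t^2+t+2$. Then
$$\psi(0)=\frac{2(1+t)^2}P\ge2,\qquad J^{-1}=\frac{(1+t)(2+t)(3+t)}P\le\frac{15}2,\qquad M_t=\frac{2-t^2-t^3}{P(1+2t)}\ge-\frac14,$$
so that $\rho\ge1/8$. $\square$

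### Proof of Proposition 2

For $\theta\ge2$, let $R(v):=\frac12\{v_1+v_2-(v_1^\theta+v_2^\theta)^{1/\theta}\}$. Take responses independent of $X$, with $\overline C=R$ on $[0,\frac12]^2$. Such a copula exists. Put the product of $d\{u-R(u,\frac12)\}$ and the uniform law on $[0,\frac12]\times(\frac12,1]$, do the same symmetrically, and spread the remaining mass uniformly on $(\frac12,1]^2$. This model satisfies the stated assumptions.

Here $\lambda=\infty$ and $N=O(m^2)$. So (14) remains valid for fixed $\sigma$, with zero bias sum and with $\sqrt Nd_n$ bounded. Let $v=(u,u)$, with $u$ in a compact subset of $(0,\infty)$. By Lemmas 1(c) and 2, uniformly in $i$ and $u$,
$$m\,\mathbb E(Q_{ij}-u)^2\to u\|K\|_2^2/f_0,\qquad m\,\mathbb E(Q_{i1}-u)(Q_{i2}-u)\to uR(1,1)\|K\|_2^2/f_0.$$
On the diagonal, $\ddot R_{11}=\ddot R_{22}=-\ddot R_{12}=-\ddot R_{12}(1,1)/u$. A second-order Taylor expansion therefore gives
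$$|m\,d_n(v)+a_\theta|\le C_0+o(1),\qquad a_\theta:=\frac{\|K\|_2^2}{f_0}\,\ddot R_{12}(1,1)\{1-R(1,1)\}.$$
The constant $C_0$ comes from the linear term and Lemma 2(iv), so it does not depend on $\theta$. On the other hand, $\ddot R_{12}(1,1)=(\theta-1)2^{1/\theta-3}$ and $R(1,1)\to1/2$. Hence $a_\theta\to\infty$ as $\theta\to\infty$.

Take $y=(1,1)$. By the monotonicity of $T_n$, $\sqrt Ne_y(z)=\mathbb G_n(zw)+r_n(z)$, where $\sup_{z\le2}|r_n(z)|=O_{\mathbb P}(1)$ and
$$|r_n(z)+\kappa a_\theta|\le\kappa C_0+o_{\mathbb P}(1)$$
uniformly on compact subsets of $(0,2]$. Since $\psi'$ is integrable and $\mathcal I(1)=\psi(0)$, Lemma 4 gives
$$\sqrt N\{\check L_k(y|x_0)-L(y|x_0)\}\ge\zeta_n+\kappa R(y)\{a_\theta\psi(0)-C_1\}+o_{\mathbb P}(1).$$
Here $\zeta_n:=-R(y)\mathcal I(z\mapsto\mathbb G_n(zw))$, and $C_1$ does not depend on $\theta$. It suffices to take $\theta$ large. $\square$

### Proof of Proposition 3

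The added points have $\widehat V=0$ and total $\omega$-weight $\{rK(0)/f_0+o_{\mathbb P}(1)\}N^{-1/2}$. Their total weight in each marginal estimator is $O(\sqrt N/m)$, which is $o(N^{-1/2})$ because $\lambda=0$. So every other $\widehat V_{ij}$ moves by $o(N^{-1/2})$. Every other $\omega_i$ is multiplied by $1-O(pN^{-1/2})$.

By monotonicity and Theorem 3, $\sqrt Ne_y(z)$ increases by $rK(0)/f_0+o_{\mathbb P}(1)$, uniformly in $z\in(0,2]$ and $y\in\mathcal Y$. The claim follows from Lemma 4 and $\mathcal I(1)=\psi(0)$. $\square$

### Proof of Theorem 2

*Step 1: the clean sample.* Let $T^\circ$ be the statistic $T_n$ of the clean sample, built with the weights $\pi_{il}:=\omega_l$. These weights satisfy (a) and (b) of Lemma 1, with $c=2h$ and a single cell. Moreover $\bar\omega_l=\omega_l(1-p\,\omega_l)$. The proof of Theorem 3 therefore gives
$$\mathbb T_n^\circ:=\sqrt N(T^\circ-R)\rightsquigarrow\mathbb G_\infty+B$$
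on bounded sets. Put $e_\sigma:=\sup_{v\in[0,13]^2}|T^\circ(\sigma v)/\sigma-R(v)|$, so that $e_1=O_{\mathbb P}(N^{-1/2})$.

We claim that the maximum of $e_\sigma$ over $\sigma=1,2,4,\dots,\sigma_*$ is $o_{\mathbb P}(1)$. Fix $v$ and $\epsilon>0$, and apply Lemmas 2(i) and 3(i) with $13\sigma k$ in place of $k$. Then $T^\circ(\sigma v)/\sigma$ differs from $\sum_ip\,\omega_iR_i(\sigma v)/\sigma$ by more than $\epsilon$ with probability at most $C_\epsilon/(\sigma N)$. These probabilities sum to $o(1)$. Since $\sigma_*p\to0$, the latter sum tends to $R(v)$ uniformly in $\sigma$, by $(\mathcal A)$. Monotonicity makes the convergence uniform in $v$, which proves the claim.

*Step 2: the effect of the added points.* Let $a_j^0$ be the total $\omega^*$-weight of the gross points that are high in coordinate $j$, and $a_{12}$ that of the gross points high in both coordinates. Let $\iota=o_{\mathbb P}(N^{-1/2})$ be the total weight of the added points that are not gross. For the clean points, $\omega_i^*=\theta_n\omega_i$ with $1-\varepsilon_n\le\theta_n\le1$.

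Suppose that $\tau_n<(v_j-\iota)/\theta_n\le v_j/\theta_n\le30\varepsilon_n/p$ for $j=1,2$. For any point $i$ of the enlarged sample, put $s:=\overline F_j^\circ(Y_i^{(j)})/p$.

- If $s<(v_j-\iota)/\theta_n$, no low response exceeds $Y_i^{(j)}$. Hence $V_{ij}^*\le\theta_ns+a_j^0+\iota<a_j^0+v_j$.
- If $s\ge v_j/\theta_n$, every high response exceeds $Y_i^{(j)}$. Hence $V_{ij}^*\ge a_j^0+v_j$.

High responses fall in the first case and low ones in the second. It follows that
$$\theta_nT^\circ\Big(\frac{v-\iota}{\theta_n}\Big)\le T^*(a^0+v)-a_{12}\le\theta_nT^\circ\Big(\frac v{\theta_n}\Big)+\iota.\tag{17}$$
Recall that $R$ is homogeneous and that $12\sigma_*\le24\varepsilon_n/p$. So, with probability tending to one, for all the scales $\sigma$,
$$\sup_{v\in[2,12]^2}\Big|\frac{T^*(a^0+\sigma v)-a_{12}}\sigma-R(v)\Big|\le e_\sigma+2\iota=:e'_\sigma.\tag{18}$$

*Step 3: identification of the translation.* For $|u|\le2$, let
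$$\Omega(u):=\operatorname*{osc}_{v\in[4,5]^2}\{2R(u+v)-R(u+2v)\}.$$
This function is continuous and $\Omega(0)=0$. We show that $|u|\le C_2\Omega(u)$ for some constant $C_2$.

If $\Omega(u)=0$, differentiation in $v$ gives $\nabla R(u+v)=\nabla R(u+2v)$ on the square. Since $A'$ is strictly increasing, the gradient of $R$ determines the direction of its argument. So $u+v$ and $u+2v$ are parallel for all $v$ in the square, which forces $u=0$.

Near the origin, $\Omega(u)=\operatorname{osc}_v\{\nabla R(v)\cdot u\}+O(|u|^2)$. If the first term vanishes, then $u$ is in the kernel of the Hessian of $R$ throughout the square. That kernel is spanned by $v$ wherever $A''>0$, and this happens for a dense set of directions. Hence $u=0$, so the first term is a norm in $u$. The inequality follows by compactness.

*Step 4: the iteration.* Initially, $|\widehat a-a^0|\le\varepsilon_n/p\le\sigma_*$. Suppose that $|\widehat a-a^0|\le\sigma$ before the step at scale $\sigma$. Then $a^0$ is a candidate, and every candidate has the form $a^0+\sigma u$ with $|u|\le2$. By (18),
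$$|\Omega_\sigma(a^0+\sigma u)-\Omega(u)|\le6e'_\sigma.$$
The minimizer therefore satisfies $|u|\le12C_2e'_\sigma$. By Step 1, with probability tending to one this is at most $1/2$ at all scales, so the induction continues. At the end,
$$u_n:=\widehat a-a^0=O_{\mathbb P}(N^{-1/2}).$$

Now use (17), the equicontinuity of $\mathbb T_n^\circ$ and the identity $\nabla R(ry)=\nabla R(y)$. Uniformly on $\mathcal Y$,
$$T^*(\widehat a+ry)=a_{12}+\nabla R(y)\cdot u_n+rR(y)+N^{-1/2}\mathbb T_n^\circ(ry)+o_{\mathbb P}(N^{-1/2}).$$
Multiply by $\nu_r$ and sum over $r$. The first two terms cancel because $\sum\nu_r=0$, and the third gives $R(y)$. The theorem follows from Step 1. $\square$
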